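# One symmetry is enough: the size of the limitation on black-box dynamics Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box dynamics Reinforcement Learning (RL) methods, defined by Pinon, Jungers and Delvenne, evaluate states with functions that are invariant under all permutations of the coordinates. They need $\Omega(2^H)$ samples on some problems of horizon $H$ that a goal-conditioned toy method solves efficiently. We prove this separation, with the same toy method, under invariance to a single nontrivial permutation. Without any symmetry, no separation remains.

We then determine how large the separation can be. Fix a nontrivial group $G$ of permutations and a small accuracy, and let $N$ exceed a large constant times $H\ge2$. For black-box methods that return a policy, matching an unrestricted method costs, in the worst case, $\Theta(2^HN)$ samples if that method plays $N$ episodes, $(\Theta(N/H))^{H+1}$ if it makes $N$ queries with resets, and $\Theta(|G|^N)$ if it makes $N$ queries to a generative model. These lower bounds use tailored solvers. The last two are super-exponential in $H$ for $N=H^2$, and they use states with very long descriptions.

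## 1 Introduction

Comparing classes of RL methods tells us which information an efficient algorithm cannot afford to ignore. Sun et al. (2019) proved a gap, exponential in the horizon $H$, between a model-based method and their class of model-free methods.

Pinon et al. (2025a) extended this line of work to *black-box dynamics* methods, a class designed to contain Q-learning, Actor-Critic methods and AlphaZero. These methods see a state only through a function of that state and of a dataset. The function must be invariant under every permutation of the coordinates. Their Theorem 4.1 gives problems that a goal-conditioned toy method solves in polynomial time, while any black-box method making $o(2^H)$ calls fails on one of them with probability at least $1/3$.

To our knowledge, this is the strongest result for the class. Pinon et al. (2025b) prove further exponential lower bounds, for two specific Bellman-based algorithms. Golowich et al. (2024) and Rohatgi & Foster (2025) study a different restriction, access to regression oracles.

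We improve on the result of Pinon et al. (2025a) in three ways.

First, we weaken the symmetry assumption as far as possible. Full invariance excludes convolutional networks, and the authors expect their result to survive under such priors. We prove that one nontrivial permutation suffices, in any dimension $n\ge2$, with their toy method unchanged (Theorem 4.1). Their own family cannot give this, because it is hard only for exponentially large groups.

Second, we find the largest possible separation in samples (Theorem 4.3). For a nontrivial group $G$, any method playing $N$ episodes can be matched within a small $\epsilon$ using $2^HN\log|G|/\epsilon^2$ samples. This is optimal up to an absolute constant when $H\ge2$ and $N\log|G|\ge16(H+\log(1/\epsilon))$. Against methods with resets or a generative model, the gap can be super-exponential in $H$. These results concern black-box methods that return a policy, compared with arbitrary solvers on states of unbounded precision.

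Third, the authors ask on which problems the limitation occurs. We show that a black-box method observes every non-final state exactly, and every final state up to an explicit subgroup (Theorem 3.2). A limitation in samples therefore occurs exactly when this blurring of the final states makes the problems harder.

Section 2 sets the notation and Section 3 defines the class. Section 4 states the main theorems, Section 5 lists problems that escape them, and Section 6 concludes. The proofs are in Appendices A to C.

## 2 Preliminaries

**Notation** We write $[k]=\{1,\dots,k\}$, $\mathbb I(\cdot)$ for an indicator, and $\log$ for the binary logarithm. The vectors $e_1,\dots,e_n$ are the standard basis of $\mathbb R^n$, and $\mathbf 1$ is their sum.

A *state space* $S$ is a finite set of pairs $(t,x)\in\{0,\dots,H\}\times\mathbb R^n$, known to every method. States with $t=H$ are *final*. We often omit $t$. Permutations act on $x$ only.

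A *problem* $P$ on $S$ specifies the law of the initial state, which has $t=0$. For each non-final state $s$ and action $a\in\{0,1\}$, it also specifies the law of a reward $r$ and of a state $s'$ at the next time step. Rewards take finitely many values, and their sum along any trajectory lies in $[0,1]$.

A *policy* maps states to distributions over actions, and $V(\pi)$ is its expected return. We write $U(A,P)$ for the expected return obtained by a method $A$ on $P$.

**Access models** A *query* asks for an initial state or for a transition from a pair $(s,a)$. Unrestricted methods see the answers in full. We consider three kinds, each with a budget $N$.

- An *episodic* method plays $N$ episodes, choosing its actions adaptively.
- A *reset* method makes $N$ queries, and asks for transitions only from states it has already received.
- A *generative* method makes $N$ arbitrary queries.

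A method respects its budget and returns a policy whatever answers it receives.

## 3 Formalization of black-box dynamics RL methods with a symmetry group

**The formalism** We use the interface of Pinon et al. (2025a, Algorithm 2). It refers to states by pointers, which are consecutive integers, and it keeps an initially empty dataset $D$. In each call below, the method may choose a new vector-valued function $F$.

- `Env_init` draws an initial state $s_0$. It returns a pointer to $s_0$ and $F(s_0,D)$.
- `Env_step` takes a pointer to a non-final state $s$ and an action $a$, and draws $(r,s')$. It returns $r$, a pointer to $s'$, and $f=F(s',D)$. On request, it appends $(s,a,r,f)$ to $D$. On a final state it returns $\perp$.
- `Env_eval_state` returns $F(s,D)$ for a state $s\in S$ supplied by the method.
- `Env_encode` returns a pointer to a state $s\in S$ supplied by the method.

A *sample* is a call that draws from $P$. Our lower bounds leave all other calls free. Our upper bounds use at most two calls per sample.

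**Definition 3.1.** Let $G$ be a group of permutations of the $n$ coordinates. A *$G$-black-box method* accesses the problem only through the interface, and every function $F$ that it uses satisfies
$$F(\sigma s,\sigma D)=F(s,D)\qquad\text{for all }\sigma\in G\text{ and all }s,D .$$
Here $F$ is defined on arbitrary vectors, and $\sigma D$ applies $\sigma$ to each state in $D$. The function may use fresh randomness at each call, in which case the equality is in law.

Definition 3.2 of Pinon et al. (2025a) is the case of the full group and deterministic $F$. A smaller group gives a larger class.

Methods such as tree search keep sampling while they act. To include them, we can score a method on a *test episode*. After training, it plays one fresh episode, sees the current state in full, and may call the interface before each action. Returning a policy is a special case in which no sample is drawn during this episode.

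**Interpretation and examples** Suppose that a network satisfies $\mathrm{nn}_{\Pi\theta}(\sigma x)=\mathrm{nn}_\theta(x)$, where $\Pi$ permutes the parameters and preserves their initial law. Gradient descent on $\sigma D$ from $\Pi\theta_0$ is then the image under $\Pi$ of gradient descent on $D$ from $\theta_0$. Training from a fresh initialization and evaluating the result thus defines a $\sigma$-invariant $F$. This argument is standard (Ng, 2004; Li et al., 2021).

It applies to stride-one convolutions with centered filters and symmetric padding, followed by dense layers, with i.i.d. weights in each layer. Here $\sigma$ mirrors the image, and $\Pi$ mirrors the filters and the inputs of the first dense layer. As in the original definition, random weights kept from one call to the next are not covered in general.

**What the interface reveals** Let
$$K=\{\sigma\in G:\ \sigma s=s\text{ for every non-final }s\in S\}.$$
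The *orbit simulator* answers arbitrary queries like a generative model, except that it replaces a final state $s'$ by its orbit $Ks'$.

**Theorem 3.2.** *Fix $G$ and $S$. The following simulations are exact in law on every problem.*

1. *A $G$-black-box method with $q$ samples can be simulated with $q$ queries to the orbit simulator.*
2. *A method making $q$ queries to the orbit simulator can be simulated by a $G$-black-box method with at most $q+\log|G|$ samples.*

The proof is in Appendix A.

## 4 Main theorems: limitation of black-box dynamics RL methods

We first recall the toy method. It is Algorithm 3 of Pinon et al. (2025a) with parameter $\alpha=1$, and is based on Hindsight Experience Replay (Andrychowicz et al., 2017).

> **Algorithm 1** (goal-conditioned method).
> 1. Sample $N$ trajectories with uniform actions.
> 2. Let $g$ be a final state entered with the largest observed reward.
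> 3. For each $t<H$, choose $f^t$ with the fewest errors in predicting $a_t$ from $(s_t,s_H)$. The candidates are the functions $\mathbb I(\langle\omega,(s_t,s_H)\rangle>0)$, where $\omega\in\mathbb R^{2n}$ has at most one nonzero entry.
> 4. Return the policy that plays $f^t(s_t,g)$.

**Theorem 4.1.** *Let $n\ge2$, $H\ge1$ and $p\in(0,1/2]$. There is a family of problems in dimension $n$, with optimal return $1$ and integer coordinates in $[0,2^H]$, such that:*

1. *For every problem in the family and every $\delta\in(0,1)$, Algorithm 1 with*
$$N\ge\max\{p^{-1}\ln(2/\delta),\ 64H\ln(6H/\delta)\}$$
*returns an optimal policy with probability at least $1-\delta$, in $O(NHn)$ operations.*
2. *Let $G$ be any nontrivial group, and let $B$ be a $G$-black-box method with at most $q$ samples, those of the test episode included. Some problem $P$ in the family satisfies*
$$U(B,P)\le p+(1-p)\frac{q+1}{2^H}.$$
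*If $B$ returns a policy, that policy is optimal for $P$ with probability at most $(q+1)2^{-H}$.*

Taking the full group recovers the theorem of Pinon et al. (2025a). The assumption on $G$ cannot be weakened: for the trivial group, Theorem 3.2 simulates every unrestricted method with no extra sample.

Appendix B has the proof, and we outline it here. In the original family, a single final state determines the hidden word $b$ of correct actions. Its orbit leaves at most $|G|$ candidates for $b$, so a small group protects almost nothing. We keep the two branches of that construction but release only one bit per trajectory: whether most actions agreed with $b$. One symmetry hides this bit completely. Yet the bit has correlation of order $1/\sqrt H$ with each action, which is enough for Algorithm 1.

**The size of the limitation** We now ask how much a black-box method may have to pay to keep up with an arbitrary method.

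**Definition 4.2.** A method $B$ *$\epsilon$-matches* a method $A$ on $S$ if $U(B,P)\ge U(A,P)-\epsilon$ for every problem $P$ on $S$.

Given $G,H,N,\epsilon$, let $C_{\rm ep}$ be the least $q$ with the following property. On every state space of horizon $H$, every episodic method with budget $N$ is $\epsilon$-matched by a $G$-black-box method that uses at most $q$ samples and returns a policy. Define $C_{\rm reset}$ and $C_{\rm gen}$ likewise for reset and generative methods.

**Theorem 4.3.** *Let $G$ be nontrivial, $H,N\ge1$ and $0<\epsilon\le1/16$. Put $\Gamma=2^HN\log|G|/\epsilon^2$.*

1. *We always have $C_{\rm ep}\le\Gamma$. If $H\ge2$ and $N\log|G|\ge16(H+\log(1/\epsilon))$, then*
$$2^{-17}\,\Gamma\le C_{\rm ep}\le\Gamma .$$
2. *If $N\ge20(H+1)$, then*
$$\frac17\Big(\frac{N}{40(H+1)}\Big)^{H+1}\le C_{\rm reset}\le\Big(\frac{6N}{H+1}\Big)^{H+1}+\Gamma .$$
3. *We always have*
$$\frac{|G|^{N-1}}{112}\le C_{\rm gen}\le2|G|^{N-1}+\Gamma .$$

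*The lower bounds in claims 2 and 3 also hold for methods that draw fewer than $2^{H-1}$ samples during the test episode.*

For example, take $n=2$, the full group, $N=H^2$ and $\epsilon=1/16$. This is the class of Pinon et al. (2025a) in dimension two, and the three costs are
$$C_{\rm ep}=\Theta(H^22^H),\qquad C_{\rm reset}=H^{(1+o(1))H},\qquad C_{\rm gen}=\Theta(2^{H^2}).$$

Appendix C has the proof. For the upper bounds, the black-box method runs $A$ under every guess of the hidden final states, then selects among the at most $|G|^N$ resulting policies. The three costs differ in how many samples these runs can share.

For the lower bounds, each final state carries $\log|G|$ hidden bits about a secret. In claim 1, the secret identifies the only one of $2^{H-1}$ action prefixes whose reward pattern has a short description. In claims 2 and 3, it is the address of a rare state that displays the optimal policy.

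**Scope** The upper bounds count samples and do not bound running time. Unlike Algorithm 1, the solvers in Theorem 4.3 are tailored to their families. In claims 2 and 3, they read a very long integer from a single state.

Long descriptions cannot be avoided there. If $A$ always returns one of $2^L$ fixed policies, the selection step of Appendix C.1 matches it with $O(2^HL/\epsilon^2)$ samples. A gap beyond $2^H\mathrm{poly}(H)$ therefore needs policies of super-polynomial description length.

## 5 RL problems avoiding the limitation

When the orbit simulator hides nothing, Theorem 3.2 reproduces every unrestricted method with at most $\log|G|$ extra samples. Besides the trivial group, this happens in two simple cases.

**Asymmetric non-final states.** If one non-final state of $S$ has pairwise distinct coordinates, then $K$ is trivial. In particular, the theorem of Pinon et al. (2025a) requires $S$ to be restricted, for instance to the states of its construction. It would fail if a method could encode any vector of $\mathbb R^n$ and draw a transition from it.

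**Delayed endings.** If we append a last step that always leads to the zero vector, every informative state becomes non-final and can be read. This removes the limitation from the original family and from ours.

Every limitation in samples for this class must therefore hide information in final states, along a symmetry that fixes all the other states.

## 6 Conclusion

The exponential limitation on black-box dynamics methods holds if and only if their group of permutations is nontrivial. Its worst-case size depends on the access given to the competing method. For fixed $G$ and $\epsilon$, and for $N$ above a constant times $H\ge2$, we determined it up to constant factors for episodes and generative models, and up to $2^{O(H)}$ for resets. We did not determine the episodic cost when $N\log|G|$ is small compared with $H+\log(1/\epsilon)$.

## A Proof of Theorem 3.2

**First claim.** We run the interface ourselves, drawing from the orbit simulator and replacing each final state by any element of its orbit. The dataset contains only non-final states, so $\sigma D=D$ for every $\sigma\in K$. Hence
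$$F(\sigma s',D)=F(\sigma s',\sigma D)=F(s',D),$$
in law if $F$ is randomized. A sampled final state is never used again, since its pointer only produces $\perp$. The outputs of all calls and the dataset therefore have the correct joint law. This also covers calls made during a test episode.

**Second claim.** Choose non-final states $x_1,x_2,\dots$ so that each one strictly shrinks the subgroup of $G$ fixing all the states chosen so far. Each choice at least halves this subgroup, so it equals $K$ after $k\le\log|G|$ choices. Encode these states, draw one transition from each with a constant $F$, and append them to $D$. Append nothing afterwards.

Define $F(s,D)$ as the lexicographically least element of
$$\{\sigma s:\ \sigma\in G\text{ maps the list of states of }D\text{ to }(x_1,\dots,x_k)\},$$
and as zero if this set is empty. Replacing $(s,D)$ by $(\tau s,\tau D)$ with $\tau\in G$ leaves the set unchanged, so $F$ is admissible.

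On the actual dataset, the set is $Ks$. Thus $F$ returns $s$ if $s$ is non-final, and it identifies $Ks$ if $s$ is final. Each query can now be answered by `Env_init`, or by `Env_encode` followed by `Env_step`. ∎

## B Proof of Theorem 4.1

**The family.** A problem is specified by two distinct coordinates $i,j$ and a word $b=b_0\dots b_{H-1}\in\{0,1\}^H$. Put $g=2e_i$. Entering $g$ at time $H$ gives reward $1$, and all other rewards are $0$.

With probability $p$, the trajectory starts on the *free branch*. It stays at the zero vector until time $H-1$ and then enters $g$.

Otherwise it starts on the *main branch*. The state at time $t<H$ is $c\mathbf 1$, where $c$ has binary expansion $1a_0\dots a_{t-1}$. For the complete action word $a$, the final state is
$$
s_H=\begin{cases}2e_i&\text{if }a=b,\\ e_i&\text{if }a\ne b\text{ and }a\text{ agrees with }b\text{ in more than }H/2\text{ places},\\ e_j&\text{otherwise.}\end{cases}
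$$
All problems share one state space, whose final states are the vectors $e_k$ and $2e_k$ for $k\in[n]$. Playing $b$ gives return $1$.

**First claim.** The free branch is missed with probability at most $e^{-pN}\le\delta/2$. If it is not missed, the algorithm selects $g$, the only rewarding state.

Fix $t$, and let $h$ indicate that coordinate $i$ of $s_H$ is positive. On the states of the problem, every candidate predictor is one of four functions:

- $h$, from a positive weight on coordinate $i$ of $s_H$;
- $1-h$, from a positive weight on coordinate $j$ of $s_H$;
- the indicator of the main branch, from a positive weight on a coordinate of $s_t$;
- zero, in all other cases.

Under uniform actions, the last two are independent of $a_t$ and have error $1/2$.

On the main branch, let $Y$ count the agreements with $b$ outside position $t$, and put $k=\lfloor H/2\rfloor$. If $Y=k$, then $h=\mathbb I(a_t=b_t)$. Otherwise $h$ does not depend on $a_t$. Moreover,
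$$\gamma:=\Pr(Y=k)=\binom{2k}{k}4^{-k}\ge\frac1{\sqrt{2H}},$$
by the standard bound $\binom{2k}{k}4^{-k}\ge1/(2\sqrt k)$ for $k\ge1$, and trivially for $k=0$. On the free branch, $h$ is constant.

Let $f^*=h$ if $b_t=1$, and $f^*=1-h$ if $b_t=0$. The error of $f^*$ is $1/2-(1-p)\gamma/2\le1/2-\gamma/4$. Each of the three other functions has error at least $1/2$.

The difference of two error indicators lies in $[-1,1]$. By Hoeffding's inequality, a given competitor does at least as well as $f^*$ on the data with probability at most
$$e^{-N\gamma^2/32}\le e^{-N/(64H)}\le\frac{\delta}{6H}.$$
A union bound over the three competitors and the $H$ steps shows that, with probability at least $1-\delta/2$, the algorithm selects $f^*$ at every step. Since $h=1$ at $g$, the returned policy then plays $b$.

Only the position and sign of the nonzero weight matter. There are thus $4n+1$ candidates per step, and the algorithm takes $O(NHn)$ operations.

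**Second claim.** Choose $\sigma\in G$ and $i\ne j$ with $\sigma e_i=e_j$, and draw $b$ uniformly. All non-final states are multiples of $\mathbf 1$, so $K=G$, and $e_i$ and $e_j$ have the same orbit. By Theorem 3.2, we may assume that $B$ uses the orbit simulator.

Consider the reference problem in which the main branch always ends at $e_i$ with reward $0$. The run of $B$ on it is independent of $b$. This run completes at most $q+1$ action words on the main branch: at most one per query, and at most one in the test episode.

Use the same random draws on the true problem. If $b$ is not among these words, the two runs coincide, and the return is $1$ only when the test episode is on the free branch. The average return is therefore at most $p+(1-p)(q+1)2^{-H}$, and some $b$ satisfies this bound.

Finally, every policy has return at least $p$. A method whose policy is optimal with probability $\lambda$ has expected return at least $p+(1-p)\lambda$. Hence $\lambda\le(q+1)2^{-H}$. ∎

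## C Proof of Theorem 4.3

### C.1 Upper bounds

Let $A$ have budget $N$. We construct $B$ with the orbit simulator and then apply Theorem 3.2.

**Enumeration.** Draw and fix the internal randomness of $A$. We give a *name* to each query in a run.

- For an episodic method, the name is the episode number together with the actions played so far in that episode. There are fewer than $N2^{H+1}$ names.
- For a reset method, the $i$-th request for an initial state is named $(i)$. The $i$-th query with action $a$ at the state first returned by query $\nu$ is named $(\nu,a,i)$.
- For a generative method, the name is the sequence of earlier answers.

A reset run containing $(i_0,a_1,i_1,\dots,a_t,i_t)$ has at least $i_0+\dots+i_t$ queries. For $N\ge H+1$, the number of reset names is therefore at most
$$\sum_{t=0}^H2^t\binom N{t+1}\le2^H\Big(\frac{eN}{H+1}\Big)^{H+1}\le\Big(\frac{6N}{H+1}\Big)^{H+1}.$$

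The method $B$ runs $A$. Whenever an answer is an orbit, $B$ branches over the at most $|G|$ states of $S$ in that orbit. It draws one sample for each name it meets, and reuses this sample when the name appears in another branch.

Reuse is consistent because a name determines its query. In the first two cases, the queried state is the stored answer to a shorter name. That state is non-final, so it is the same in all branches. In the third case, $A$ is a deterministic function of the earlier answers, and $B$ meets at most $\sum_{i<N}|G|^i\le2|G|^{N-1}$ names.

A run receives at most $N$ final states, so the branches produce a list $\mathcal L$ of at most $|G|^N$ policies. Let $\pi^*\in\mathcal L$ come from the branch that always picks the true final state.

We may view each answer as generated from an independent seed attached to its name. No name occurs twice within a run. The true branch thus receives a fresh sample at every query, and $\pi^*$ has the law of the output of $A$.

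**Selection.** We use the trajectory trees of Kearns et al. (1999). A tree is obtained by drawing an initial state and recursively drawing one transition for each action. It costs $2^{H+1}-1$ queries. The return of a policy on the tree, averaged over its own action choices, lies in $[0,1]$ and has mean $V(\pi)$. Computing it does not require the final states.

Draw $M=\lceil N\ln|G|/(2\epsilon^2)\rceil$ fresh trees. Return the policy $\hat\pi\in\mathcal L$ with the largest average $\hat V$. The trees are independent of $\mathcal L$ and $\pi^*$, so Hoeffding's maximal inequality gives
$$\mathbb E[V(\pi^*)-V(\hat\pi)]\le\mathbb E[V(\pi^*)-\hat V(\pi^*)]+\mathbb E\max_{\pi\in\mathcal L}\big(\hat V(\pi)-V(\pi)\big)\le0+\sqrt{\frac{N\ln|G|}{2M}}\le\epsilon .$$

Selection costs at most $\Gamma\ln2+2^{H+1}$ samples, and Theorem 3.2 adds at most $\log|G|$. Each of $2^{H+1}$, $\log|G|$ and $N2^{H+1}$ is at most $\Gamma/128$. Since $\ln2+3/128<1$, the three upper bounds follow.

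### C.2 Hiding a secret in the final states

In the remaining constructions, non-final states are coded injectively as integer multiples of $\mathbf 1$. Thus $K=G$. By Theorem 3.2, it suffices to prove lower bounds for the orbit simulator.

Let $Z$ be a finite set of secrets, let $\psi_1,\dots,\psi_J$ be all the maps from $Z$ to $G$, and put $v=(1,2,\dots,n)$. A *hint* for $z\in Z$ is the final state
$$\psi_j(z)\,v+nj\mathbf 1,\qquad j\text{ uniform in }[J].$$
This is universal hashing (Carter & Wegman, 1979), with the hash value stored as a position within an orbit.

**Lemma C.1.** *The law of the orbit of a hint does not depend on $z$. From $m$ independent hints seen in full, one can recover $z$ with probability at least $1-(|Z|-1)|G|^{-m}$.*

*Proof.* The orbit is $Gv+nj\mathbf 1$, which depends only on $j$. A full hint reveals $j$ through its smallest coordinate. It then reveals $\psi_j(z)$, because $v$ has distinct coordinates. Any other secret is consistent with one hint with probability $1/|G|$, independently across hints. A union bound concludes. ∎

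### C.3 Lower bounds for resets and generative models

Placing a solution at a secret address is in the spirit of the cheat sheets of Aaronson et al. (2016).

**The family.** Fix positive integers $d_0,\dots,d_{H-1}$ and $R$, and put $X=Rd_0\cdots d_{H-1}$. A problem is specified by an address $u^*\in[d_0]\times\dots\times[d_{H-1}]$ and a table of words $b_x\in\{0,1\}^H$, one for each $x\in[X]$.

The state at time $t<H$ records $(x,u_0,\dots,u_t,a_0,\dots,a_{t-1})$. The context $x$ is drawn uniformly at time $0$. Each symbol $u_t$ is drawn uniformly from $[d_t]$ at time $t$. The last transition gives reward $\mathbb I(a=b_x)$, and there is no other reward.

If $u=u^*$, the last transition *opens* with probability $1/R$. Its final state is then an integer multiple of $\mathbf 1$ that encodes the whole table. In every other case, the final state is a hint for $u^*$. A method that sees an opening can return a policy with return $1$.

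**Black-box methods.** Draw $u^*$ and the table uniformly. Let $B$ use at most $q$ samples, of which at most $q'$ are in the test episode.

Compare with the problem in which no transition opens. There, Lemma C.1 makes the run independent of $u^*$, so each of its queries would have opened with probability at most $1/X$. The two runs can thus be coupled to give the same return except with probability $q/X$.

Without openings, the test context has appeared in a training query with probability at most $q/X$. If it has not, its word is uniform and independent of the training and of the rest of the table. The method can then try at most $q'+1$ words against it. Altogether,
$$\mathbb E\,U(B,P)\le\frac{q'+1}{2^H}+\frac{2q}X .$$

We give below methods $A$ with $U(A,P)\ge7/8$ on the whole family. To match them, $B$ needs average return at least $13/16$. When $q'<2^{H-1}$, this forces
$$q\ge5X/32\ge X/7.\tag{1}$$

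**Generative solver.** Take $d_0=\lceil|G|^{N-1}/16\rceil$, and set $R$ and the other $d_t$ to $1$. The solver makes $N-1$ queries at a fixed state of time $H-1$. Either one of them opens, or it obtains $N-1$ hints. By Lemma C.1, these fail to identify $u^*$ with probability at most $1/16$. Its last query is at the decoded address. Since $X\ge|G|^{N-1}/16$, inequality (1) proves claim 3.

**Reset solver.** Set $R$ and all the $d_t$ to $d=\lfloor N/(20(H+1))\rfloor$. The solver spends $H$ queries to reach time $H-1$, and makes $\lceil H\log d\rceil+4$ queries there. Except with probability $1/16$, it sees an opening or identifies $u^*$.

Knowing $u^*$, it requests initial states until $u_0=u_0^*$. From that state it repeats a transition until $u_1=u_1^*$, and so on. Finally it repeats the last transition until it opens. These $H+1$ waiting times each have mean $d$. By Markov's inequality, their sum exceeds $16(H+1)d$ with probability at most $1/16$, and in that case the solver stops with an arbitrary policy.

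The solver succeeds with probability at least $7/8$. Since $1+\log d\le d$, its number of queries is at most
$$H+H\log d+5+16(H+1)d\le20(H+1)d\le N .$$
Here $X=d^{H+1}$ and $d\ge N/(40(H+1))$, so inequality (1) proves claim 2.

### C.4 Lower bound for episodes

Giving each context an independent secret word, as in the bandit lower bound of Agarwal et al. (2012), would lose a factor $H$. We instead hide one special two-action problem among many. This idea comes from work on bandits and expert advice (Chen et al., 2024; Ito, 2024; Chase et al., 2025). Chase et al. use an adaptive adversary, whereas our problem is fixed and the learner chooses its contexts. We handle this with a random codebook, adapting the soft-covering argument of Wyner (1975) and Cuff (2016).

**The family.** Put $\beta=N\log|G|$, so that $\beta\ge96$ by assumption. Define
$$\theta=4\epsilon,\quad k=2^{H-1},\quad T=\Big\lfloor\frac{\beta}{128\theta^2}\Big\rfloor,\quad X=kT,\quad\Lambda=8e^{22\theta^2T},\quad L=\lfloor2^{10}\Lambda^2T\ln(5X)\rfloor .$$
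Then $\theta\le1/4$, $k\ge2$, and $2^{-12}\beta/\epsilon^2\le T\le2^{-11}\beta/\epsilon^2$.

The initial state is a uniform context $x\in[X]$. Non-final states record $x$ and the actions played. The first $H-1$ actions select one of $k$ *lanes*. Each lane $w$ has a sign vector $y_w\in\{\pm1\}^X$. The only reward follows the last action $a$, and is Bernoulli with mean
$$\tfrac12+\theta\,(2a-1)\,y_w(x).$$

We fix codewords $c_1,\dots,c_L\in\{\pm1\}^X$ as in Lemma C.2 below. A problem has a secret $(w^*,i)$ with $y_{w^*}=c_i$, and its other sign vectors are arbitrary. Every final state is a hint for the secret, drawn independently of the reward.

**Episodic solver.** We have $e^{44\theta^2T}\le e^{44\beta/128}\le2^{\beta/2}$, $\ln(5X)\le2X$, and $X\le2^{H-12}\beta/\epsilon^2$. Therefore
$$64kL\le2^{22}\,2^{\beta/2}X\ln(5X)\le2^{\beta/2+2H-1}\beta^2\epsilon^{-4}\le2^\beta .$$
The last step uses $2H+4\log(1/\epsilon)\le\beta/4$ and $\beta^2\le2^{\beta/4}$.

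By Lemma C.1, $N$ episodes identify the secret with probability at least $63/64$. The solver then enters lane $w^*$ and follows the signs of $c_i$, for a return of $1/2+\theta$. Every policy has return at least $1/2-\theta$, so
$$U(A,P)\ge\tfrac12+\tfrac{31}{32}\theta.\tag{2}$$

**The codebook.** A *record* $\tau$ is a sequence of triples $(x,a,r)\in[X]\times\{0,1\}^2$. Let $\ell_y(\tau)$ be the product of the probabilities of its rewards under the sign vector $y$. Define
$$\rho_y(\tau)=\frac{\ell_y(\tau)}{\mathbb E_{y'}\ell_{y'}(\tau)},$$
where $\mathbb E_y$ and $\mathbb E_{y'}$ denote uniform averages over $\{\pm1\}^X$. Thus $\mathbb E_y\rho_y(\tau)=1$.

**Lemma C.2.** *There are codewords such that every record $\tau$ of length at most $T$ satisfies*
$$\frac1L\sum_{i=1}^L\rho_{c_i}(\tau)\ge1-\frac1{32}-\frac{\mathbb E_y[\rho_y(\tau)^2]}{4\Lambda}.$$

*Proof.* Draw the codewords independently and uniformly, and fix $\tau$. By Hoeffding's inequality, the average of $\min\{\rho_{c_i}(\tau),\Lambda\}$ falls more than $1/32$ below its mean with probability at most
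$$\exp\big(-L/(2^9\Lambda^2)\big)<(5X)^{-T}.$$
There are at most $(5X)^T$ records, so some codebook avoids all these events. It remains to use $\rho\ge\min\{\rho,\Lambda\}\ge\rho-\rho^2/(4\Lambda)$. ∎

**Black-box methods.** Let $B$ make $q\le X/16$ queries to the orbit simulator. We bound an average over problems, so we may fix the internal randomness of $B$.

Under $\mathbb P_w$, the special lane is $w$, and the index $i$ and the other sign vectors are independent and uniform. Under the reference law $\mathbb P_0$, all sign vectors are independent and uniform, and final states are hints for an arbitrary fixed secret.

Let $\tau_w$ be the record of the last-step queries in lane $w$, and let $n_w$ be its length. By Lemma C.1 and the independence of the lanes, the density of the transcript under $\mathbb P_w$ with respect to $\mathbb P_0$ is
$$\frac1L\sum_{i=1}^L\rho_{c_i}(\tau_w).\tag{3}$$

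Fix a vector $y$. Consider a new last-step query in lane $w$. Let $\mu$ be the mean of its reward under $y$, and $\bar\mu$ its conditional mean under $\mathbb P_0$ given the past. The query multiplies $\rho_y(\tau_w)$ by the likelihood ratio of these two Bernoulli laws. Both means lie in $[1/2-\theta,1/2+\theta]$, so under $\mathbb P_0$ this factor has conditional second moment
$$1+\frac{(\mu-\bar\mu)^2}{\bar\mu(1-\bar\mu)}\le1+\frac{4\theta^2}{3/16}\le1+22\theta^2 .$$
Hence $\rho_y(\tau_w)^2(1+22\theta^2)^{-n_w}$ is a supermartingale under $\mathbb P_0$, starting at $1$. It follows that
$$\mathbb E_0\big[\mathbb I(n_w\le T)\,\rho_y(\tau_w)^2\big]\le e^{22\theta^2T}=\Lambda/8.\tag{4}$$

Let $\phi$ be any function of the transcript with values in $[0,1]$. Restrict to the event $n_w\le T$, and apply (3), Lemma C.2 and (4). This gives
$$\mathbb E_w\phi\ge\mathbb E_0\phi-\mathbb P_0(n_w>T)-\tfrac1{32}-\tfrac1{32}.$$

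Let $m_w$ be the probability that the returned policy enters lane $w$. It is a function of the transcript, and $\sum_wm_w=1$. Take $\phi=1-m_w$ and average over $w$. Since $\sum_wn_w\le q$,
$$\frac1k\sum_w\mathbb E_wm_w\le\frac1k+\frac q{kT}+\frac1{16}\le\frac58.\tag{5}$$

The return of the policy can be written as
$$\frac12+\frac\theta X\sum_{x,w'}\kappa(x,w')\,y_{w'}(x),$$
where $\kappa$ depends only on the policy, and $|\kappa(x,w')|$ is at most the probability of entering lane $w'$ from context $x$.

Under $\mathbb P_w$, given the transcript, the sign $y_{w'}(x)$ has mean zero whenever $w'\ne w$ and $x$ appears in no record. At most $q$ contexts appear in the records. The expected return under $\mathbb P_w$ is thus at most $1/2+\theta(\mathbb E_wm_w+q/X)$. By (5), some problem satisfies
$$U(B,P)\le\tfrac12+\tfrac{22}{32}\theta .$$

By (2), $B$ loses at least $9\theta/32>\epsilon$ against $A$ on this problem. Therefore
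$$C_{\rm ep}>\frac X{16}\ge\frac{2^{H-1}\beta}{2^{16}\epsilon^2}=2^{-17}\Gamma .$$
This proves claim 1 and completes the proof of Theorem 4.3. ∎
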